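# The optimal $O(\varepsilon^{-5/3})$ complexity of the Polak–Ribière–Polyak algorithm under a two-sided line search, for functions with Lipschitz first and third derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a line search under which the Polak–Ribière–Polyak (PRP) recursion reaches an iterate with $\|\nabla f(x_k)\|\le\varepsilon$ after $O(\varepsilon^{-5/3})$ function and gradient evaluations. The function $f$ may be nonconvex; it is assumed to be bounded below and to have Lipschitz first and third derivatives. The bound is independent of the dimension and contains no logarithmic factor. By a known lower bound, its exponent is optimal among deterministic first-order methods. The line search needs no Lipschitz constants and never increases $f$. It is two-sided: it may return a negative step, or a zero step, which restarts the recursion. If only the gradient is Lipschitz, the same algorithm needs $O(\varepsilon^{-2})$ evaluations.

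**MSC:** 90C26; 90C60; 65K05

**Keywords:** PRP method; Inexact line search; Nonconvex functions; Global convergence; Worst-case complexity

## 1 Introduction

We study the problem

$$\min\{f(x)\mid x\in\mathbb R^n\},\tag{1.1}$$

where $f$ is smooth and possibly nonconvex. Write $g=\nabla f$, $g_k=g(x_k)$ and $f_k=f(x_k)$, and let $\|\cdot\|$ denote the Euclidean norm and its induced operator norms. The PRP conjugate gradient (CG) method [11, 12] starts from $d_1=-g_1$ and sets

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_k^{\rm PRP}d_k,\tag{1.2}$$

with

$$\beta_k^{\rm PRP}=\frac{g_{k+1}^T(g_{k+1}-g_k)}{\|g_k\|^2}.\tag{1.3}$$

Powell [14] showed that the method can fail on nonconvex functions even when every step goes to the first local minimizer on the search line. One response is to keep (1.2)–(1.3) and redesign the choice of $\alpha_k$. Grippo and Lucidi [3] obtained global convergence in this way. Yuan, Wei and Lu [16] proposed the YWL conditions

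$$f(x_k+\alpha_kd_k)\le f_k+\delta\alpha_kg_k^Td_k+\alpha_k\min\Big[-\delta_1g_k^Td_k,\ \delta\frac{\alpha_k}{2}\|d_k\|^2\Big]\tag{1.4}$$

and

$$g(x_k+\alpha_kd_k)^Td_k\ge\sigma g_k^Td_k+\min\big[-\delta_1g_k^Td_k,\ \delta\alpha_k\|d_k\|^2\big],\tag{1.5}$$

where $0<\delta_1<\delta<1/2$ and $\delta<\sigma<1$. Deleting the two minima gives the weak Wolfe–Powell (WWP) conditions. Li, Yang and Wang [6] obtain $\liminf\|g_k\|=0$ under (1.4)–(1.5) in the case where the minimum in (1.5) is always attained by its second entry. Their work leads to the question studied here: how fast can the PRP method be made by the choice of line search alone?

Bounds of order $\varepsilon^{-2}$ for reaching $\|g_k\|\le\varepsilon$ are known for safeguarded nonlinear CG methods [2, 10]. This is the order of steepest descent. Other first-order methods do better on smoother functions. Carmon, Duchi, Hinder and Sidford [1] combined Nesterov's method with negative curvature steps. They obtained $O(\varepsilon^{-7/4}\log\varepsilon^{-1})$ when the Hessian is also Lipschitz, and $O(\varepsilon^{-5/3}\log\varepsilon^{-1})$ when the third derivative is Lipschitz.

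For Lipschitz Hessians, Li and Lin [5] removed the logarithm, and Liu, Zeng and Zhang [7] obtained a nearly optimal bound for gradient descent by adapting its stepsizes. For Lipschitz third derivatives, Xiong, Jerad and Cartis [15] gave a parameter-free accelerated method of complexity $\tilde O(\varepsilon^{-5/3})$. They also point out the gap between the practical performance of nonlinear CG and its complexity theory. Zhou [17] proved that the exponents $7/4$ and $5/3$ cannot be improved by any deterministic first-order method with a dimension-free bound.

We show that the PRP recursion attains the exponent $5/3$. We are not aware of an earlier dimension-free bound of this order for a nonlinear CG method. For functions that are bounded below, the main points are as follows.

- If the first and third derivatives are Lipschitz, an iterate satisfies $\|g_k\|\le\varepsilon$ within $O(\varepsilon^{-5/3})$ iterations. The logarithmic factors of [1, 15] do not appear.
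- Each iteration uses at most four function values and two gradients, all on the current search line. No Lipschitz constant has to be known.
- If only the gradient is Lipschitz, the algorithm stops within $O(\varepsilon^{-2})$ iterations.
- The steps need not satisfy a Wolfe curvature condition, and some are negative or zero. Steps allowed by the WWP and YWL conditions can require order $\varepsilon^{-2}$ iterations even on convex quadratics.

Several ingredients come from earlier work. Two-sided long steps are used to exploit third-order smoothness in [1]. Choosing the step to make consecutive gradients orthogonal is discussed for linear CG by Liu and Li [8], and our rule is a perturbation of that choice. Karimi and Vavasis [4] monitor CG steps by a progress test. The observation that a very short step restarts the PRP method goes back to Powell [13].

Section 2 contains the algorithm and its analysis. Section 3 compares it with the normal PRP algorithm, and Section 4 concludes.

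## 2 PRP algorithm, global convergence and complexity

The iterations are grouped into *cycles*. Each cycle begins with the direction $-g_k$ and ends with a zero step, unless the algorithm stops first. The line search stores the position $j$ in the current cycle, the value $F$ of $f$ at the start of the cycle, a target decrease $\gamma$ per step, and a radius $R$.

**Algorithm 1** (The PRP algorithm under a two-sided line search)

**Step 1:** Choose $x_1\in\mathbb R^n$, $\varepsilon>0$ and arbitrary numbers $L_0,M_0>0$. Set
$$R=(\varepsilon/M_0)^{1/3},\qquad \gamma=(\varepsilon^3R/L_0)^{1/2},\qquad d_1=-g_1,\qquad F=f_1,\qquad k=j=1.$$

**Step 2:** Stop if $\|g_k\|\le\varepsilon$.

**Step 3:** Go through (a)–(f) until $\alpha_k$ has been assigned.

(a) If the preceding step was successful, set $\alpha_k=0$.

(b) If $g_k^Td_k>-\frac12\|g_k\|^2$, go to (f).

(c) Let $\bar\alpha=2\gamma/(\varepsilon\|d_k\|)$. If one of the three numbers $\alpha=\bar\alpha,\ R/\|d_k\|,\ -R/\|d_k\|$ satisfies
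$$f(x_k+\alpha d_k)\le F-j\gamma,\tag{2.1}$$
take it as $\alpha_k$ and call the step *successful*.

(d) Put $p=[g(x_k+\bar\alpha d_k)-g_k]/\bar\alpha$. Let $\alpha^*$ be the positive root of
$$(g_k+\alpha p)^Tg_k=\frac1{4j}\|g_k+\alpha p\|^2,\tag{2.2}$$
with $\alpha^*=\infty$ if $p=0$. Put $\hat\alpha=\min\{\alpha^*,\,4j\gamma/\|g_k\|^2\}$. If $\hat\alpha$ satisfies (2.1), set $\alpha_k=\hat\alpha$ and call the step *successful*.

(e) If $j<\varepsilon R/\gamma$ and
$$f(x_k+\hat\alpha d_k)\le f_k+\tfrac14\hat\alpha g_k^Td_k,\tag{2.3}$$
set $\alpha_k=\hat\alpha$ and call the step *ordinary*.

(f) Declare a *failure*. Set $\alpha_k=0$, $\gamma:=\gamma/4$ and $R:=R/2$.

**Step 4:** Compute $x_{k+1}$ and $d_{k+1}$ from (1.2)–(1.3).

**Step 5:** If $\alpha_k=0$, set $j:=1$ and $F:=f_{k+1}$. Otherwise set $j:=j+1$. Increase $k$ by one and return to Step 2.

We use two levels of smoothness.

**Assumption i**

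(A) The function $f$ is bounded below. We write $\Delta=f(x_1)-\inf f$.

(B) The gradient is Lipschitz on $\mathbb R^n$ with constant $L>0$.

**Assumption ii** The function $f$ is of class $C^3$, and $\|\nabla^3f(x)-\nabla^3f(y)\|\le M\|x-y\|$ for all $x,y\in\mathbb R^n$.

**Remark**

(1) If $p\ne0$, the left side of (2.2) minus its right side is a strictly concave quadratic that is positive at $\alpha=0$. So $\alpha^*$ is well defined, and $(g_k+\alpha p)^Tg_k\ge0$ for $0\le\alpha\le\alpha^*$.

(2) A zero step gives $g_{k+1}=g_k$. Hence $\beta_k^{\rm PRP}=0$ and $d_{k+1}=-g_{k+1}$.

(3) Every nonzero step decreases $f$. For ordinary steps this follows from (b) and (2.3). Before a successful step we have $f_k\ge F-(j-1)\gamma$, so the claim follows from (2.1).

The first lemma reduces the analysis to counting failures. Let $\gamma_0$ and $J_0$ be the initial values of $\gamma$ and $\varepsilon R/\gamma$, that is,

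$$\gamma_0=L_0^{-1/2}M_0^{-1/6}\varepsilon^{5/3},\qquad J_0=L_0^{1/2}M_0^{-1/6}\varepsilon^{-1/3}.$$

**Lemma 2.1** *Let Assumption i hold.*

(a) *If $\gamma\le\varepsilon^2/(2L)$, the first step of the cycle is successful.*

(b) *If at most $\nu$ failures occur, the algorithm stops after at most $2\cdot4^\nu\Delta/\gamma_0+2^{\nu+1}(1+J_0)$ iterations.*

*Proof* (a) The trial step $\bar\alpha$ moves a distance $2\gamma/\varepsilon$ along $-g_k$, and $\|g_k\|>\varepsilon$. It therefore decreases $f$ by at least $2\gamma-2L\gamma^2/\varepsilon^2\ge\gamma$.

(b) A cycle whose $j$th step is successful has at most $j+1\le2j$ iterations and decreases $f$ by at least $j4^{-\nu}\gamma_0$. Together, such cycles contain at most $2\cdot4^\nu\Delta/\gamma_0$ iterations.

Any other cycle has at most $1+\varepsilon R/\gamma$ iterations, and it either fails or is the last cycle. Each failure doubles $\varepsilon R/\gamma$. So these cycles contain at most $\sum_{i=0}^{\nu}(1+2^iJ_0)$ iterations. □

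We will show that there is an absolute constant $\kappa\in(0,1/4]$ such that, under Assumptions i and ii, a cycle cannot fail if

$$L\gamma^2\le\kappa^3\varepsilon^3R\qquad\text{and}\qquad MR^3\le\varepsilon.\tag{2.4}$$

Lemmas 2.2–2.4 concern one such cycle, whose iterates we renumber as $x_1,x_2,\dots$. In these lemmas, the constants in $O(\cdot)$ and the positive constants $c_1,c_2$ are absolute and **do not depend on $\kappa$**. We decrease $\kappa$ finitely many times. We write $a^+=\max\{a,0\}$.

*Normalization.* Increase $L$ and $M$ until equality holds in (2.4). Replace $f(x)$ by $L\varepsilon^{-2}f(\varepsilon x/L)$, and replace $(\varepsilon,\gamma,R)$ by $(1,L\gamma/\varepsilon^2,LR/\varepsilon)$. The cycle is invariant under this change of units. With $K=\gamma/\kappa$ in the new units, we may therefore assume that

$$L=\varepsilon=1,\qquad\gamma=\kappa K,\qquad R=K^2/\kappa,\qquad M=R^{-3}.\tag{2.5}$$

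In particular, $K<\varepsilon R/\gamma$.

For a unit vector $u$ and $s>0$, integrating $\nabla^3f[u]$ from $x-su$ to $x+su$ gives $2s\|\nabla^3f(x)[u]\|\le2+Ms^2$. Taking $s=\sqrt{2/M}$ shows that the Hessian is Lipschitz with constant $\rho=\sqrt{2M}\le\kappa K^{-3}$.

For $1\le j\le K$, define

$$H_j=(K/j)^{6/5}\ge1,\qquad\omega_j=\frac{\kappa}{jH_j}.$$

Since $K=jH_j^{5/6}$, we have

$$\gamma\le\kappa jH_j,\qquad R\ge j^2H_j/\kappa,\qquad\rho\le\kappa j^{-3}H_j^{-5/2}.\tag{2.6}$$

*Notation.* We say that *search $j$ occurs* if steps $1,\dots,j-1$ are ordinary and $\|g_j\|>1$. In that case put $G_j=\nabla^2f(x_j)$ and

$$z_j=-\frac{g_j}{\|g_j\|^2},\qquad v_j=\frac{d_j}{\|g_j\|^2},\qquad q_j=-g_j^Tv_j,$$

$$\lambda_j=v_j^TG_jv_j,\qquad\psi_j=(z_j-v_j)^TG_jv_j.$$

Thus $\|z_j\|<1$, $v_1=z_1$, $q_1=1$ and $\psi_1=0$. If the search reaches (d), put

$$h_j=\hat\alpha\|g_j\|^2,\qquad y_j=g(x_j+h_jv_j)-g_j,\qquad\eta_j=1-v_j^Ty_j.$$

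If search $j+1$ also occurs, put

$$t_j=\frac{\|g_{j+1}\|^2}{\|g_j\|^2},\qquad b_j=\frac{\beta_j^{\rm PRP}}{t_j}=1-\frac{g_{j+1}^Tg_j}{\|g_{j+1}\|^2}.$$

Direct substitution in (1.2)–(1.3) gives the exact identities

$$v_{j+1}=b_jv_j+z_{j+1},\qquad q_{j+1}-1=b_j(q_j-1+\eta_j),\tag{2.7}$$

$$z_j^Ty_j=1-(1-b_j)t_j,\qquad z_{j+1}^Ty_j=-b_j,\qquad v_{j+1}^Ty_j=-b_j\eta_j.\tag{2.8}$$

The number $\psi_j$ measures the loss of conjugacy between $d_{j-1}$ and $d_j$. On a quadratic, exact line searches keep it equal to zero, while rule (2.2) makes it positive. The steps then stop short of the line minimizers, and the slopes $q_j$ build up. This is the source of the acceleration. On a general function, the largest disturbance of $\psi_j$ is a third derivative *along the search line*. The two long trial steps in (c) control this derivative.

**Lemma 2.2** *Suppose that search $j\le K$ occurs and reaches* (d), *and that $\|v_j\|\le j$. Then*

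$$\|(\nabla^2f(x)-G_j)v_j\|\le\omega_jH_j^{-1/2}\qquad\text{whenever }\|x-x_j\|\le jH_j,\tag{2.9}$$

$$\lambda_j\ge-\kappa/H_j,\qquad h_j(\lambda_j+\psi_j-\omega_j)\le1,\tag{2.10}$$

*and, for $0\le h\le H_j$,*

$$\big|v_j^T(\nabla^2f(x_j+hv_j)-G_j)v_j\big|\le\frac{3jh\lambda_j^+}{R}+\frac{h(6q_jj^2+2j^3)}{R^2}.\tag{2.11}$$

*Proof* The left side of (2.9) is at most $\rho j^2H_j$, so (2.9) follows from (2.6).

Let $\varphi(r)=f(x_j+rv_j/\|v_j\|)$. Both long trial steps were rejected, so

$$\varphi(\pm R)>F-j\gamma\ge\varphi(0)-j\gamma.$$

Here $j\gamma\le\kappa^2R\le R/8$. The remainder in the cubic Taylor expansion of $\varphi(\pm R)$ is at most $MR^4/24=R/24$. Using both signs, we obtain

$$\Big|\varphi'(0)R+\tfrac16\varphi'''(0)R^3\Big|\le\tfrac12\varphi''(0)R^2+\tfrac16R.$$

It follows that $\varphi''(0)\ge-1/(3R)$. Since $\varphi'''$ is $R^{-3}$-Lipschitz, it also follows that

$$|\varphi'''(r)|\le\frac{3\varphi''(0)}R+\frac{6|\varphi'(0)|+2}{R^2}\qquad(|r|\le R).$$

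We have $\lambda_j=\|v_j\|^2\varphi''(0)$ and, by (b), $q_j=\|v_j\||\varphi'(0)|$. The first inequality of (2.10) now follows from (2.6). For $0\le h\le H_j$ we have $h\|v_j\|\le R$. So the left side of (2.11) is at most $h\|v_j\|^3\max_{|r|\le R}|\varphi'''(r)|$, which proves (2.11).

Finally, $p=\bar Gd_j$, where $\bar G$ is the mean Hessian on a segment of length $2\gamma\le jH_j$ starting at $x_j$. Remark (1) gives $h_jz_j^T\bar Gv_j\le1$. By (2.9),

$$z_j^T\bar Gv_j\ge z_j^TG_jv_j-\omega_j=\lambda_j+\psi_j-\omega_j.$$

This proves the second inequality of (2.10). □

**Lemma 2.3** *Suppose that search $j\le K$ occurs and reaches* (d), *and that*

$$\|v_j\|\le j,\qquad\tfrac78\le q_j\le2j,\qquad\psi_j\ge-\frac1{H_j},\qquad\|g_j\|^2\le H_j,\qquad h_j\le\frac{H_j}{32}.\tag{2.12}$$

*If $\kappa$ is small enough, then*

$$h_j\big(\psi_j-O(\omega_j)\big)\le\eta_j\le2,\tag{2.13}$$

$$f_j-f(x_j+h_jv_j)\ge\tfrac14h_j\max\{1,q_j\}+\tfrac12h_j\eta_j^+,\tag{2.14}$$

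*and the step is successful or ordinary. If search $j+1$ occurs, then also*

$$\frac1{8j}\le1-b_j\le\frac1{2j},\tag{2.15}$$

$$\psi_{j+1}=b_j^2\Big(\psi_j+\frac{(1-b_j)t_j}{h_j}\Big)+O(\omega_j),\tag{2.16}$$

$$\frac1{\|g_{j+1}\|^2}\ge\lambda_{j+1}+\psi_{j+1}+\frac{b_j^2}{h_j}-O(\omega_j).\tag{2.17}$$

*Proof* By (2.10) and (2.12), $h_j\lambda_j\le2$. For $0\le h\le h_j$, the right side of (2.11) is therefore at most $6j/R+14H_jj^3/R^2$. By (2.6), this is $O(\omega_j)$. Together with (2.9), it gives

$$(av_j+w)^T\big(\nabla^2f(x_j+hv_j)-G_j\big)v_j=O(\omega_j)\tag{2.18}$$

for all $|a|\le1$, $\|w\|\le1$ and $0\le h\le h_j$. Recall that

$$y_j=\int_0^{h_j}\nabla^2f(x_j+hv_j)v_j\,dh.$$

Taking $a=1$ and $w=0$ in (2.18), we get

$$\eta_j=1-h_j\lambda_j+O(h_j\omega_j).$$

Since $h_j\omega_j\le\kappa$, both inequalities of (2.13) follow from (2.10). Taylor's formula and (2.18) also give

$$f_j-f(x_j+h_jv_j)=h_jq_j-\tfrac12h_j^2\big(\lambda_j+O(\omega_j)\big)=h_j\Big(q_j-\tfrac12+\tfrac12\eta_j+O(\kappa)\Big).$$

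By (2.12) and (2.13), $\eta_j\ge-\frac1{32}-O(\kappa)$. So the last expression is at least $h_j(q_j-\frac58+\frac12\eta_j^+)$. For $q_j\ge\frac78$ we have $q_j-\frac58\ge\frac14\max\{1,q_j\}$, and (2.14) follows.

Inequality (2.14) implies (2.3). Since $j\le K<\varepsilon R/\gamma$, the step is successful or ordinary. If $h_j=4j\gamma$, then (2.14) gives a decrease of at least $j\gamma$, and the step is successful. Hence an ordinary step has $\hat\alpha=\alpha^*$.

Now suppose that search $j+1$ occurs, and let $E=g_{j+1}-(g_j+\alpha^*p)=y_j-h_j\bar Gv_j$. By (2.9),

$$\|E\|\le2h_j\omega_jH_j^{-1/2}\le\frac{2\kappa}{j\sqrt{H_j}}.$$

The vector $g_{j+1}-E$ satisfies (2.2). Since $\|g_j\|\le\sqrt{H_j}$ and $\|g_{j+1}\|>1$, we obtain

$$\Big|1-b_j-\frac1{4j}\Big|\le\frac{\|E\|\|g_j\|+\frac1{4j}\big(2\|E\|\|g_{j+1}\|+\|E\|^2\big)}{\|g_{j+1}\|^2}=O(\kappa/j).$$

This proves (2.15).

Next, (2.7), (2.8) and (2.18) give

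$$\psi_{j+1}=-b_jv_{j+1}^TG_{j+1}v_j=-b_j\frac{v_{j+1}^Ty_j}{h_j}+O(\omega_j)=b_j^2\frac{\eta_j}{h_j}+O(\omega_j)$$

and

$$\eta_j=(1-z_j^Ty_j)+(z_j-v_j)^Ty_j=(1-b_j)t_j+h_j\big(\psi_j+O(\omega_j)\big).$$

These two relations prove (2.16). In the same way,

$$z_{j+1}^TG_{j+1}z_{j+1}=z_{j+1}^TG_{j+1}v_{j+1}-b_jz_{j+1}^TG_{j+1}v_j=\lambda_{j+1}+\psi_{j+1}+\frac{b_j^2}{h_j}+O(\omega_j).$$

Since $L=1$, the left side is at most $\|z_{j+1}\|^2=\|g_{j+1}\|^{-2}$. This proves (2.17). □

**Lemma 2.4** *There is an absolute constant $\kappa\in(0,1/4]$ such that, under Assumptions i and ii, no cycle satisfying* (2.4) *fails.*

*Proof* If $K<2$, then $\gamma<1/2$ and Lemma 2.1(a) applies. So let $K\ge2$, and put $m_0=16K^{1/16}$. We prove the following claim by induction on the integer $m\le K$.

*If search $m$ occurs and is not successful, then it reaches* (d) *and* (2.12) *holds for $j=m$. If moreover $m>m_0$, then $\eta_m\ge0$.*

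Suppose that search $m$ occurs and is not successful, and that the claim holds for smaller indices. Then all conclusions of Lemma 2.3 hold for $j<m$. In particular $\frac12\le b_j<1$, so (2.7) gives $\|v_m\|\le m$.

*Part 1: the bounds on $\psi_m$ and $q_m$.* For $l\le m$ we have

$$\sum_{j<l}\omega_j=\kappa K^{-6/5}\sum_{j<l}j^{1/5}\le\frac{\kappa}{H_l}.$$

Iterating (2.16) from $\psi_1=0$ therefore gives

$$\psi_l=\sum_{j<l}(b_j\cdots b_{l-1})^2\,\frac{(1-b_j)t_j}{h_j}+O\Big(\frac{\kappa}{H_l}\Big).\tag{2.19}$$

Every term of the sum is positive. Hence $\psi_l\ge-O(\kappa)/H_l\ge-1/H_l$. By (2.13), $\eta_j\ge-O(\kappa)h_j/H_j$ for $j<m$.

For $j\le m_0$, the bound $h_j\le4j\gamma$ built into (d) gives

$$\frac{h_j}{H_j}\le4\kappa j^{11/5}K^{-1/5}=O\Big(\frac\kappa{m_0}\Big).\tag{2.20}$$

For $m_0<j<m$ we have $\eta_j\ge0$ by induction. The negative parts of $\eta_1,\dots,\eta_{m-1}$ thus have sum $O(\kappa^2)$. From $q_1=1$, (2.7) and $\eta_j\le2$, we conclude that $\frac78\le q_m\le2m$.

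So search $m$ passes test (b). Since it is not successful, it reaches (d), and Lemma 2.2 applies to it.

*Part 2: the bound on $\|g_m\|$.* Let $m\ge2$. By induction, $h_{m-1}\le H_{m-1}/32\le2^{6/5}H_m/32$. Combining (2.17), (2.10) and Part 1, we get

$$\frac1{\|g_m\|^2}\ge\frac1{4h_{m-1}}-\frac{O(\kappa)}{H_m}\ge\frac3{H_m}.\tag{2.21}$$

Let $m=1$, and suppose that $\|g_1\|^2>H_1$. Since $H_1\ge K$, we have $4\gamma/\|g_1\|^2\le4\kappa$, which is at most $\frac14$ for small $\kappa$. Since $\|p\|\le\|g_1\|$, equation (2.2) has no root in $[0,\frac14]$. Thus $\hat\alpha=4\gamma/\|g_1\|^2$, and this step decreases $f$ by at least $\frac12\hat\alpha\|g_1\|^2=2\gamma$. The search would then be successful. Hence $\|g_1\|^2\le H_1$.

*Part 3: the bound on $h_m$.* For $m\le m_0$, the inequality $h_m\le H_m/32$ follows from (2.20). Let $m>m_0$. Then $m>16$ and $K<(m/16)^{16}<e^m$.

For an integer $l$ with $m/2\le l\le m$, put

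$$W_l=\{j:\ l/2\le j<l\},\qquad S_l=\sum_{j\in W_l}h_j.$$

The set $W_l$ has $r=\lfloor l/2\rfloor\ge m/6$ elements. By (2.15), $\prod_{j\in W_l}b_j\ge1-r/l\ge\frac12$. The product of the $t_j$ telescopes, so

$$\prod_{j\in W_l}t_j=\frac{\|g_l\|^2}{\|g_{\lceil l/2\rceil}\|^2}\ge K^{-6/5}\ge e^{-8r}.$$

Applying the arithmetic–geometric mean inequality twice gives

$$\sum_{j\in W_l}\frac{t_j}{h_j}\ge re^{-8}\Big(\prod_{j\in W_l}h_j\Big)^{-1/r}\ge\frac{e^{-8}r^2}{S_l}.$$

Insert this in (2.19), and use (2.15) and $H_l\ge H_m$. We obtain

$$\psi_l\ge\frac{c_1m}{S_l}-\frac{O(\kappa)}{H_m}\qquad(m/2\le l\le m).\tag{2.22}$$

We use (2.22) twice. First, every $j\in W_l$ satisfies $j\ge m/4$, so $h_j\le H_j\le4^{6/5}H_m$ and $S_l=O(mH_m)$. For small $\kappa$, (2.22) and (2.13) then give

$$\eta_j\ge c_2h_j/H_m\qquad(j\in W_m).$$

Iterate the second identity of (2.7) from the first index of $W_m$, at which $q_j-1\ge-1$. This gives

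$$q_j\ge\frac12\sum_{i\in W_m,\ i<j}\eta_i\qquad(j\in W_m).$$

Step $m-1$ was not successful, and all earlier steps decreased $f$. So (2.14) yields

$$m\gamma>F-f_m\ge\frac18\sum_{\substack{i,j\in W_m\\ i\le j}}h_j\eta_i\ge\frac{c_2S_m^2}{16H_m}.$$

Since $\gamma\le\kappa mH_m$, we have the improved estimate $S_m=O(\sqrt\kappa\,mH_m)$.

Now use (2.22) again, with $l=m$. For small $\kappa$ it gives $\psi_m\ge33/H_m$. The two inequalities of (2.10) then imply $h_m\le H_m/32$. This completes the proof of (2.12), and (2.13) gives $\eta_m\ge0$. The claim is proved.

By the claim and Lemma 2.3, no search with $m\le K$ fails. Suppose that search $m=\lfloor K\rfloor\ge2$ occurs and is not successful. Then $H_m<3$, and (2.21) gives $\|g_m\|<1$, a contradiction. So within $\lfloor K\rfloor$ searches, either the algorithm stops or a step is successful. □

**Theorem 2.1** *Let Assumption i hold, and let $L_0,M_0>0$ be arbitrary. Algorithm 1 stops at an iterate with $\|g_k\|\le\varepsilon$ after a finite number $N$ of iterations. Each iteration uses at most four new function values and two new gradients.*

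(a) *As $\varepsilon\to0$ with the other data fixed, $N\le16L\Delta\varepsilon^{-2}+O(\varepsilon^{-5/3})$.*

(b) *If Assumption ii also holds, and $\Lambda=\max\{1,L/L_0,M/M_0\}$, then*

$$N\le C\left[\Lambda^{2/3}\,\frac{\Delta L_0^{1/2}M_0^{1/6}}{\varepsilon^{5/3}}+\Lambda^{1/3}\Big(1+\frac{L_0^{1/2}}{M_0^{1/6}\varepsilon^{1/3}}\Big)\right],\tag{2.23}$$

*where $C$ is an absolute constant. In particular, $N=O(\varepsilon^{-5/3})$, independently of $n$. For $L_0=L$ and $M_0=M>0$, the leading term is $C\Delta L^{1/2}M^{1/6}\varepsilon^{-5/3}$.*

*Proof* Function values are needed at the three trial points of (c) and the trial point of (d). Gradients are needed at $x_k+\bar\alpha d_k$ and at $x_{k+1}$.

By Lemma 2.1(a), a failure requires $\gamma>\varepsilon^2/(2L)$. So the number $\nu$ of failures is finite, and

$$4^\nu\le\max\{1,\,8L\gamma_0/\varepsilon^2\}.$$

Lemma 2.1(b) now gives finite termination. It also gives (a), because $2^\nu(1+J_0)=O(\varepsilon^{-1/2})$.

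After $i$ failures we have $\varepsilon^3R/\gamma^2=8^iL_0$ and $\varepsilon/R^3=8^iM_0$. Condition (2.4) therefore holds as soon as $8^i\ge\Lambda\kappa^{-3}$. By Lemma 2.4, no further failure occurs, so $8^\nu\le8\Lambda\kappa^{-3}$. Substituting this in Lemma 2.1(b) proves (2.23). □

The algorithm can also be run without a prescribed tolerance. Start with $\varepsilon=1$. Whenever Step 2 would stop at a point with $g_k\ne0$, take a zero step, halve $\varepsilon$, and reset $R,\gamma,F,j$ as in Step 1. The whole sequence still satisfies (1.2)–(1.3).

**Corollary 2.1** *Suppose that this version of the algorithm does not reach an exact stationary point.*

(a) *Under Assumption i, $\liminf_{k\to\infty}\|g_k\|=0$.*

(b) *Under Assumptions i and ii, $\min_{i\le k}\|g_i\|=O(k^{-3/5})$.*

(c) *The rate in* (b) *also holds for every $f\in C^4$ whose level set $\{x\mid f(x)\le f(x_1)\}$ is bounded, with a constant depending on $f$, $x_1$, $L_0$ and $M_0$.*

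*Proof* By Theorem 2.1, the stage with $\varepsilon=2^{-s}$ is finite, which proves (a). Under Assumption ii it takes $O(2^{5s/3})$ iterations, since the gap $\Delta$ does not increase between stages. Summing over the stages proves (b).

For (c), note that all iterates lie in the level set. Gradients are evaluated only within distance $2\gamma/\varepsilon\le2L_0^{-1/2}M_0^{-1/6}$ of that set. Choose a smooth, compactly supported function $\chi$ with values in $[0,1]$ that equals one on an open ball containing this closed neighborhood. Put

$$\tilde f=\chi f+(1-\chi)\big(f(x_1)+1\big).$$

Then $\tilde f$ satisfies Assumptions i and ii. Outside the level set, both $f$ and $\tilde f$ exceed $f(x_1)$, so a trial point there is rejected for both functions. The algorithm therefore generates the same iterates for $f$ and $\tilde f$, and (b) applies. □

## 3 Comparison with the normal PRP algorithm

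We report no numerical experiments. Instead we compare the methods on a problem where the iterates of the normal PRP algorithm are known exactly. It is a variant of the classical tridiagonal example [9].

Given $L,\Delta,\varepsilon>0$ with $n=\lfloor L\Delta/(8\varepsilon^2)\rfloor\ge1$, let

$$f(x)=\frac L8\left[\sum_{i=1}^{n-1}\big(x^{(i)}-x^{(i+1)}\big)^2+\big(x^{(n)}\big)^2\right]-2\varepsilon x^{(1)},\qquad x_1=0.\tag{3.1}$$

This function is a strictly convex quadratic, and its gradient is $L$-Lipschitz.

**Proposition 3.1** *The function* (3.1) *satisfies $f(x_1)-\inf f\le\Delta$. Exact line search steps on it satisfy both the WWP and the YWL conditions. With these steps, the PRP method needs $n$ iterations to reach $\|g_k\|\le\varepsilon$. Algorithm 1 with $L_0=L$ and $M_0=\varepsilon^4/\Delta^3$ needs $O(\sqrt n)$ iterations.*

*Proof* An exact step on a strictly convex quadratic gives $f_{k+1}=f_k+\frac12\alpha_kg_k^Td_k$ and $g_{k+1}^Td_k=0$. Since $\delta<\frac12$ and $\delta_1<\sigma$, it satisfies both pairs of conditions.

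With exact steps, the PRP method is linear CG. So $x_{k+1}$ minimizes $f$ over the span of the first $k$ coordinate vectors, and

$$x_{k+1}=\frac{8\varepsilon}L(k,k-1,\dots,1,0,\dots,0)^T,\qquad f_{k+1}=-\frac{8\varepsilon^2k}L\qquad(0\le k\le n).$$

For $k<n$, the gradient at $x_{k+1}$ is $-2\varepsilon$ times the $(k+1)$th coordinate vector. For $k=n$ it is zero. This proves the statements about the gap and the exact line search.

For the stated $L_0$ and $M_0$ we have $\Lambda=1$, and (2.23) gives $N=O(1+\sqrt{L\Delta}/\varepsilon)=O(\sqrt n)$. □

Thus the WWP and YWL conditions alone cannot guarantee a dimension-free order better than $\varepsilon^{-2}$ for the PRP iterates, however smooth $f$ is.

## 4 Conclusion

We have studied how much the choice of steps can do for the PRP recursion on nonconvex functions that are bounded below.

(1) When the first and third derivatives are Lipschitz, a two-sided line search with a bounded number of evaluations per iteration gives complexity $O(\varepsilon^{-5/3})$. This matches the exponent of the lower bound in [17], without a logarithmic factor and without knowledge of the Lipschitz constants.

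(2) When only the gradient is Lipschitz, the same algorithm remains globally convergent in the sense of Corollary 2.1(a), with complexity $O(\varepsilon^{-2})$. No condition on the generated steps or directions is assumed.

(3) The proof uses negative steps and zero steps, and its absolute constant has not been optimized. It remains open whether positive steps alone can give the exponent $5/3$, and how the line search performs in computation.
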